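# Identifying Active Manifolds via Nearest Points

Claude

*Autonomous unpublished manuscript*

**Abstract.** The identification theorem of Hare and Lewis concerns a partly smooth, prox-regular function at a nondegenerate critical point. A sequence converging to that point, with converging function values, eventually lies on the active manifold exactly when it is asymptotically critical. We prove this from the definitions, by estimating the slope of the function between an iterate and any nearest point of the manifold. The simplest earlier proof we know, due to Wu, Lee and Xie, ends with the same estimate, but first uses the inverse function theorem to write the manifold as a graph. We remove that stage, and use no property of the manifold except that it is locally closed. The identification and smooth projection theorems of Hare and Lewis for sets follow.

*Keywords:* Nonsmooth optimization, partly smooth, prox-regular, active manifold, finite identification, nearest point

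*2020 Mathematics Subject Classification:* Primary: 49J52, 90C31, Secondary: 65K10

## 1. Introduction

Finite identification results say that the iterates of a convergent algorithm settle on the constraints that are active at the limit. Burke and Moré [1] obtained such results in 1988 for flat faces of convex sets, and in 1993 Wright [13] allowed curved surfaces. In 2004 Hare and Lewis [3] replaced convexity by prox-regularity [9] and partial smoothness [4]. Their identification theorem is [3, Thm 5.3] for functions and [3, Thms 4.1 and 4.3] for sets.

The original proof has three stages. A smooth projection theorem [3, Thm 3.3] is derived from the sensitivity theory of [4] and the theory of projections onto prox-regular sets. This gives identification for sets. The result is then carried over to functions through their epigraphs. The theory was developed further by Lewis and Zhang [6] in 2013, and in 2014 by Drusvyatskiy and Lewis [2], who characterized identifiable manifolds. In 2025 Qin and Liang [10] treated set-valued operators by means of resolvents.

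In 2026 Wu, Lee and Xie [14, Lemma 3.5] gave a much shorter proof, valid for $\mathcal C^1$ manifolds. It has two stages. The first uses the inverse function theorem to write the manifold as a graph over its tangent space [14, Lemma 2.1], and splits each iterate into tangent and normal parts to find a comparison point on that graph. The second applies the prox-regularity inequality at the iterate and at the comparison point, and takes a limit. The graph is used there because the projection onto a $\mathcal C^1$ manifold need not be single valued or smooth.

Our observation is that the projection needs neither property, so the first stage can be dropped. Any nearest point serves for comparison, because the resulting directions accumulate in the limiting normal cone by the definition of that cone. What remains uses only the definitions and the compactness of closed bounded sets.

The gain over [14] is the removal of its one nontrivial tool, together with the coordinates that come with it. We claim no novelty for the individual steps that remain. The closing estimate is the one in [14]. Hare and Lewis themselves combined normalized projection residuals with sharpness and sub-continuity, for $\mathcal C^2$ manifolds, in proving a different result on sufficient optimality conditions [3, Thm 6.2].

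Section 2 gives the definitions and Section 3 the proof. In Sections 4 and 5 we deduce identification for sets and the smooth projection theorem, reversing the order of [3]. The inverse function theorem appears only in Section 5, to show that a projection is differentiable. Section 6 lists the hypotheses that the proof really uses, and ends with an example where they hold although the active set is not a $\mathcal C^1$ manifold.

## 2. Notation

Our conventions are those of [3] and [11]. Suppose $f:\mathbf R^m\to[-\infty,+\infty]$ is finite at $x$. The *regular subdifferential* $\hat\partial f(x)$ consists of the vectors $v$ satisfying
$$f(x')\ge f(x)+\langle v,x'-x\rangle+o(|x'-x|).$$
The *subdifferential* $\partial f(x)$ consists of all limits of vectors $v_k\in\hat\partial f(x_k)$ with $x_k\to x$ and $f(x_k)\to f(x)$. Both sets are empty where $f$ is infinite, and the distance to the empty set is $+\infty$.

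A set $C$ with indicator function $\delta_C$ has *regular normal cone* $\hat N_C:=\hat\partial\delta_C$ and *normal cone* $N_C:=\partial\delta_C$. Thus for $\bar x\in C$ we have, by definition,
$$y_k\to\bar x,\quad u_k\in\hat N_C(y_k),\quad u_k\to u\qquad\Longrightarrow\qquad u\in N_C(\bar x).\tag{1}$$
We write $P_C(x)$ for the set of points of $C$ nearest to $x$, and $\operatorname{rint}$ for relative interior.

**Definition 2.1 (prox-regularity).** Let $f$ be finite at $\bar x$ and locally lower semicontinuous there. We call $f$ *prox-regular* at $\bar x$ for $\bar v\in\partial f(\bar x)$ if there are constants $\rho,r>0$ such that
$$f(x')\ge f(x)+\langle v,x'-x\rangle-\frac\rho2|x'-x|^2\tag{2}$$
whenever $v\in\partial f(x)$ and each of $|x-\bar x|$, $|x'-\bar x|$, $|f(x)-f(\bar x)|$ and $|v-\bar v|$ is less than $r$. When no subgradient is named, the property is required for every $\bar v\in\partial f(\bar x)$.

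A set $\mathcal M$ is a $\mathcal C^p$ *manifold* about $\bar x\in\mathcal M$ if near $\bar x$ it is the zero set of a $\mathcal C^p$ map $h$ whose Jacobian $\nabla h$ has full row rank. Since $h$ is continuous, $\mathcal M$ is locally closed at $\bar x$.

**Definition 2.2 (partly smooth).** Let $\mathcal M$ be a $\mathcal C^p$ manifold about $\bar x$. We call $f$ *$\mathcal C^p$-partly smooth* at $\bar x$ relative to $\mathcal M$ when four conditions hold:

(i) **(smoothness)** the restriction of $f$ to $\mathcal M$ is $\mathcal C^p$ near $\bar x$;

(ii) **(regularity)** at each point of $\mathcal M$ near $\bar x$, $f$ is Clarke regular and has a subgradient;

(iii) **(sharpness)** some translate of $N_{\mathcal M}(\bar x)$ equals the affine span of $\partial f(\bar x)$;

(iv) **(sub-continuity)** the mapping $\partial f$ is continuous at $\bar x$ relative to $\mathcal M$.

A set is prox-regular, or partly smooth, when its indicator function is.

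Since $0\in N_{\mathcal M}(\bar x)$, condition (iii) says that $N_{\mathcal M}(\bar x)$ is the subspace parallel to $\partial f(\bar x)$. From (iv) we need only inner semicontinuity: if $w\in\partial f(\bar x)$ and $y_k\to\bar x$ in $\mathcal M$, then $\operatorname{dist}(w,\partial f(y_k))\to0$.

We also recall a standard fact.

**Lemma 2.3 (nearest points).** *Suppose $\bar x\in C$ and the set $\{y\in C:|y-\bar x|\le r\}$ is closed. If $|x-\bar x|<r/2$, then $P_C(x)$ is nonempty, and each $y\in P_C(x)$ satisfies $|y-\bar x|\le2|x-\bar x|$ and $x-y\in\hat N_C(y)$.*

**Proof.** The set $\{y\in C:|y-x|\le|\bar x-x|\}$ is nonempty, compact, and within $2|x-\bar x|$ of $\bar x$. This gives the first two claims. For the third, expand $|x-y|^2\le|x-z|^2$ to get $\langle x-y,z-y\rangle\le\frac12|z-y|^2$ for all $z\in C$. $\square$

## 3. Identification for Functions

We now prove the main result. The case $p\ge2$, $\bar v=0$ contains [3, Thm 5.3]. As in [14], it is enough to assume $p\ge1$ and prox-regularity for one subgradient.

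**Theorem 3.1 (identification for functions).** *Suppose $f$ is $\mathcal C^p$-partly smooth $(p\ge1)$ at $\bar x$ relative to $\mathcal M$, and prox-regular at $\bar x$ for a subgradient $\bar v\in\operatorname{rint}\partial f(\bar x)$. If $x_k\to\bar x$ and $f(x_k)\to f(\bar x)$, then*
$$x_k\in\mathcal M\ \text{ for all large }k\qquad\Longleftrightarrow\qquad\operatorname{dist}(\bar v,\partial f(x_k))\to0.\tag{3}$$

**Proof.** ($\Rightarrow$) This is immediate from sub-continuity.

($\Leftarrow$) For large $k$, choose $v_k\in\partial f(x_k)$ with $v_k\to\bar v$, and any nearest point $y_k\in P_{\mathcal M}(x_k)$. Then $y_k\to\bar x$, and so $f(y_k)\to f(\bar x)$ by smoothness.

Suppose $t_k:=|x_k-y_k|$ is positive infinitely often. Along a subsequence, the unit vectors $u_k:=(x_k-y_k)/t_k\in\hat N_{\mathcal M}(y_k)$ converge to a unit vector $u$, and $u\in N_{\mathcal M}(\bar x)$ by (1). Since $\bar v\in\operatorname{rint}\partial f(\bar x)$, sharpness gives $\bar v+\varepsilon u\in\partial f(\bar x)$ for some $\varepsilon\in(0,r)$, with $r$ as in (2). Sub-continuity then gives $w_k\in\partial f(y_k)$ with $w_k\to\bar v+\varepsilon u$.

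For large $k$, inequality (2) applies at $(y_k,w_k)$ and at $(x_k,v_k)$, so
$$\langle w_k,u_k\rangle-\frac\rho2t_k\ \le\ \frac{f(x_k)-f(y_k)}{t_k}\ \le\ \langle v_k,u_k\rangle+\frac\rho2t_k.\tag{4}$$
The left side tends to $\langle\bar v,u\rangle+\varepsilon$ and the right side to $\langle\bar v,u\rangle$, a contradiction. $\square$

**Remark 3.2 (the normal space).** We have read $N_{\mathcal M}(\bar x)$ as the limiting normal cone, as defined in [3, Sec 2]. For a manifold this cone equals the range of $\nabla h(\bar x)^T$ [11, Ex 6.8], but the proof does not use that formula.

A reader who takes the formula as the definition can replace (1) by the Lagrange multiplier rule. McShane's penalty argument [7] supplies this without the inverse function theorem. Let $Q(z)$ be the orthogonal projector onto the range of $\nabla h(z)^T$. It is continuous near $\bar x$ because $\nabla h$ has full rank. Given $x$ near $\bar x$ and $y\in P_{\mathcal M}(x)$, let $z_j$ minimize
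$$|z-x|^2+|z-y|^2+j|h(z)|^2$$
over a small closed ball about $y$. The minimum is at most $|y-x|^2$, so every cluster point of $\{z_j\}$ lies in $\mathcal M$, and hence equals $y$. For large $j$, stationarity shows that $Q(z_j)$ fixes $x+y-2z_j$. Thus $Q(y)$ fixes $x-y$. In the proof above this gives $u=\lim Q(y_k)u_k=Q(\bar x)u$, as needed.

The two directions of (3) together give the uniqueness result [3, Cor 4.2], for functions as well as sets.

**Corollary 3.3 (uniqueness of manifolds).** *If $f$ is prox-regular at $\bar x$, and $\mathcal C^1$-partly smooth there relative to both $\mathcal M_1$ and $\mathcal M_2$, then these manifolds coincide near $\bar x$.*

**Proof.** By regularity $\partial f(\bar x)$ is nonempty and convex, so it has a relative interior point $\bar v$. Any sequence $x_k\to\bar x$ in $\mathcal M_1$ satisfies $f(x_k)\to f(\bar x)$ and $\operatorname{dist}(\bar v,\partial f(x_k))\to0$. By Theorem 3.1 it eventually lies in $\mathcal M_2$. Now exchange the two manifolds. $\square$

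## 4. Identification for Partly Smooth Sets

Because Theorem 3.1 (identification for functions) allows a nonzero subgradient, the results for sets are special cases. The next statement contains [3, Thm 4.1].

**Theorem 4.1 (identification for sets).** *Suppose the set $S$ is $\mathcal C^p$-partly smooth $(p\ge1)$ at $\bar x$ relative to $\mathcal M$, and prox-regular at $\bar x$ for $\bar n\in\operatorname{rint}N_S(\bar x)$. If $x_k\to\bar x$ and $d_k\to\bar n$, then*
$$x_k\in\mathcal M\ \text{ for all large }k\qquad\Longleftrightarrow\qquad\operatorname{dist}(d_k,N_S(x_k))\to0.$$

**Proof.** Either condition forces $x_k\in S$ for large $k$: the first because $\delta_S$ is finite on $\mathcal M$ near $\bar x$, and the second because $N_S$ is empty outside $S$. Replacing $d_k$ by $\bar n$ changes the distance by at most $|d_k-\bar n|$. Now apply Theorem 3.1 to $\delta_S$ with $\bar v=\bar n$. $\square$

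Taking $d_k=-\nabla g(x_k)$ gives [3, Thm 4.3], with the objective still only $\mathcal C^1$.

**Corollary 4.2 (identification with constraints).** *Suppose $S$ is prox-regular at $\bar x$ and $\mathcal C^p$-partly smooth $(p\ge1)$ there relative to $\mathcal M$. Let $g$ be a $\mathcal C^1$ function with $-\nabla g(\bar x)\in\operatorname{rint}N_S(\bar x)$. Then a sequence $x_k\to\bar x$ eventually lies in $\mathcal M$ if and only if $\operatorname{dist}(-\nabla g(x_k),N_S(x_k))\to0$.*

## 5. The Smooth Projection Theorem

We next recover [3, Thm 3.3], on which the original proof rests. Equality of the two projections comes from identification, a link noted for convex sets in [2]. Smoothness is a classical property of the manifold alone (see [5], for example), and we prove it first.

**Lemma 5.1 (projecting onto a manifold).** *If $\mathcal M$ is a $\mathcal C^p$ manifold about $\bar x$ with $p\ge2$, then $P_{\mathcal M}$ is single valued and $\mathcal C^{p-1}$ on an open neighbourhood $W$ of $\bar x$.*

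**Proof.** Put $A:=\nabla h(\bar x)$ and consider the $\mathcal C^{p-1}$ map
$$F(y,\lambda):=\big(y+\nabla h(y)^T\lambda,\ h(y)\big).$$
Its derivative at $(\bar x,0)$ is $(a,b)\mapsto(a+A^Tb,Aa)$, which is invertible because $AA^T$ is. Hence $F$ has a $\mathcal C^{p-1}$ local inverse.

For $z$ near $\bar x$ the set $P_{\mathcal M}(z)$ is nonempty. By the multiplier rule (Remark 3.2), each of its points $y$ satisfies $F(y,\lambda)=(z,0)$ for some $\lambda$. Lemma 2.3 and the full rank of $\nabla h$ show that $|y-\bar x|$ and $|\lambda|$ are $O(|z-\bar x|)$. So for $z$ close enough to $\bar x$, the pair $(y,\lambda)$ is the value of the local inverse at $(z,0)$. $\square$

**Theorem 5.2 (smooth projections).** *Suppose $S$ is prox-regular at $\bar x$ and $\mathcal C^p$-partly smooth $(p\ge2)$ there relative to $\mathcal M$. If $\bar n\in\operatorname{rint}N_S(\bar x)$ is small enough, then near $\bar x+\bar n$ the mappings $P_S$ and $P_{\mathcal M}$ are equal, single valued and $\mathcal C^{p-1}$.*

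**Proof.** Let $\rho$ and $r$ be constants in (2) for $\delta_S$ and the normal vector $0$. Shrink $r$ so that, within the closed ball of radius $r$ about $\bar x$, the set $S$ is closed and contains $\mathcal M$. Take $\bar n$ so small that
$$|\bar n|<\min\Big\{\frac r2,\frac r{2\rho}\Big\}\qquad\text{and}\qquad\bar z:=\bar x+\bar n\in W.$$

We first check that $P_S(\bar z)=\{\bar x\}$. This is clear if $\bar n=0$. Otherwise apply (2) at $\bar x$ with the normal vector $r\bar n/(2|\bar n|)$. For $x\in S$ with $0<|x-\bar x|<r$ it gives
$$|x-\bar z|^2-|\bar n|^2=|x-\bar x|^2-2\langle\bar n,x-\bar x\rangle\ge\Big(1-\frac{2\rho|\bar n|}r\Big)|x-\bar x|^2>0.$$
More distant points are excluded by Lemma 2.3 (nearest points).

Now let $z_k\to\bar z$ and $x_k\in P_S(z_k)$. For large $k$ the points $x_k$ lie in the ball above, so all their cluster points lie in $P_S(\bar z)$, and $x_k\to\bar x$. The normal vectors $z_k-x_k\in N_S(x_k)$ therefore tend to $\bar n$. Theorem 4.1 (identification for sets) gives $x_k\in\mathcal M$ for large $k$. Hence
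$$\emptyset\ne P_S(z)\subset\mathcal M\quad\text{for all }z\text{ near }\bar z.$$

Take such a point $z$ with $|z-\bar x|<r/2$. Any $y\in\mathcal M$ with $|y-z|\le\operatorname{dist}(z,S)$ lies within $r$ of $\bar x$, so it belongs to $S$, and thus to $P_S(z)$. It follows that $P_{\mathcal M}(z)=P_S(z)$. Lemma 5.1 completes the proof. $\square$

## 6. Identification without a Smooth Manifold

To confirm that no manifold theory is concealed in Section 3, we list what that proof uses. The list also weakens prox-regularity to a first-order condition, of the kind introduced by Spingarn [12] and by Ngai, Luc and Théra [8].

**Theorem 6.1 (identification of closed sets).** *Let $\mathcal M$ be any set that is locally closed at $\bar x\in\mathcal M$, and let $\bar v\in\partial f(\bar x)$. Assume the following.*

(a) *The restriction of $f$ to $\mathcal M$ is continuous at $\bar x$.*

(b) *For each $u\in N_{\mathcal M}(\bar x)$ and all small $\varepsilon>0$, we have $\operatorname{dist}(\bar v+\varepsilon u,\partial f(y))\to0$ as $y\to\bar x$ in $\mathcal M$.*

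(c) *There is $r>0$ such that, for each $\eta>0$,*
$$f(x')\ge f(x)+\langle v,x'-x\rangle-\eta|x'-x|$$
*whenever $(x,x',f(x))$ is close enough to $(\bar x,\bar x,f(\bar x))$ and $v\in\partial f(x)$ satisfies $|v-\bar v|<r$.*

*Then (3) holds for every sequence $x_k\to\bar x$ with $f(x_k)\to f(\bar x)$.*

**Proof.** The forward implication is (b) with $u=0$. For the converse, follow the proof of Theorem 3.1. Condition (a) gives $f(y_k)\to f(\bar x)$, and (b) supplies $\varepsilon\in(0,r)$ and the vectors $w_k$. By (c), inequality (4) holds for large $k$ with $\varepsilon/3$ in place of $\rho t_k/2$. In the limit $\varepsilon\le2\varepsilon/3$, a contradiction. $\square$

These hypotheses can hold when there is no $\mathcal C^1$ graph representation of the kind used in [14].

**Example 6.2 (accumulating corners).** Let $\varphi(s)=s^2$ for $|s|\ge1$ and at the points $0$ and $\pm1/j$ $(j=1,2,\dots)$, and let $\varphi$ be affine on the intervals in between. Then $\varphi$ is convex, $0\le\varphi(s)\le4s^2$, and the one-sided derivatives $\varphi'_\pm(s)$ tend to $\varphi'(0)=0$ as $s\to0$. Define
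$$f(s,t):=\max\{\varphi(s)-t,\,0\}-|s|^{3/2},\qquad\mathcal M:=\{(s,\varphi(s)):s\in\mathbf R\},$$
and take $\bar x=(0,0)$ and $\bar v=(0,-\frac12)$.

Conditions (a) and (c) hold because $f$ is the sum of a finite convex function and a $\mathcal C^1$ function. To check (b), test a regular normal $(\alpha,\beta)$ to $\mathcal M$ at $(s,\varphi(s))$ against the two one-sided tangents. This gives $|\alpha|\le|\beta|\max|\varphi'_\pm(s)|$, so $N_{\mathcal M}(\bar x)\subset\{0\}\times\mathbf R$. Moreover, for each $\lambda\in[0,1]$,
$$\Big(\lambda\varphi'_+(s)-\tfrac32\operatorname{sgn}(s)|s|^{1/2},\ -\lambda\Big)\in\partial f(s,\varphi(s)),$$
and these vectors tend to $(0,-\lambda)$ as $s\to0$. Thus $\bar v\in\partial f(\bar x)$, condition (b) holds, and Theorem 6.1 applies.

However, the corners of $\mathcal M$ accumulate at $\bar x$, so $\mathcal M$ is not a $\mathcal C^1$ manifold about $\bar x$. Nor is $f$ prox-regular at $\bar x$ for $\bar v$: inequality (2) with $x=\bar x$, $v=\bar v$ and $x'=(s,\varphi(s))$ would give $|s|^{3/2}=O(s^2)$.
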